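# The Best Possible Blind Model Averaging – Exact Rates from Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind model averaging (BlindAvg), every user trains a linear classifier alone, and one noisy secure sum produces the joint model. Kirschte et al. showed that averaged SVMs recover the central SVM under strong regularization. On separable data, however, averaged SVMs can stay at the accuracy of a single user, whatever the regularization. We ask how much BlindAvg can gain from more users if the local learner is chosen freely.

We answer this for $w$ users who each hold $n$ i.i.d. points with margin $\gamma$ in $\mathbb R^p$, for all margins outside a discrete set. Let $k=\lfloor\gamma^{-2}\rfloor\ge2$. First, we determine the rate. Without noise and for $p,n\ge k$, the minimax classification error is $\Theta(n^{-1}w^{-1/(k-1)})$. With differentially private output perturbation, the exponent of $w$ is $-1/m$ in every dimension, where $m+1$ is the optimal online mistake bound and $n>m$. The optimal learner scales its model up exponentially in the number of mistakes it made. Second, we show that the error can be driven to zero if and only if $n\ge\min(p,k)$.

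## I. Introduction

Learning across many devices is easiest to deploy when each device speaks once. In BlindAvg [1], user $i$ trains a model $T(D^{(i)})$, adds Gaussian noise, and contributes the result to a secure sum. This sum is the final classifier.

Utility analyses of this scheme usually fix the local learner to be the one that a central party would run. Nothing in the protocol requires this. In particular, linear predictions are scale-invariant, so a user can change the length of its model without changing its predictions. Kirschte et al. use such *parameter upscaling* to equalize the sensitivities of datasets of different sizes [1, Sec. VII-B]. The length can also say how much a model should count.

**Our Work.** We optimize BlindAvg over all local learners and find that data-dependent upscaling attains the best possible rate. Section II-A concerns the number of users, and Section II-B the number of points per user.

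## II. Problem Statements & Contributions

We write a labeled point as $z=yx$ with $\|z\|\le1$, so $f$ errs on $z$ if $\langle f,z\rangle\le0$. A set or distribution is *$\gamma$-separable* if some unit vector $u$ has $\langle u,z\rangle\ge\gamma$ on all of it.

Let $\mathcal E_\sigma(n,w)$ be the smallest worst-case expected error of any BlindAvg protocol on $\gamma$-separable distributions. Here $\sigma$ is the noise scale divided by the sensitivity (cf. Definition 7).

### A. How Much Can BlindAvg Gain from More Users?

A hard-margin SVM on the pooled data has expected error $O(1/(nw))$ [15]. Averaged SVMs behave differently.

**Example 1.** Let $z_0,z_1$ be unit vectors with $\langle z_0,z_1\rangle=-1/2$, and give $z_1$ probability $1/(10n)$. The margin is $1/2$. Each user minimizes the mean hinge loss plus $\frac\Lambda2\|f\|^2$.

A user who misses $z_1$ outputs $az_0$ with $a=\min(1,1/\Lambda)$. Every other user outputs a vector of norm at most $\min(2,1/\Lambda)\le2a$. With probability at least $1/2$, fewer than $w/5$ users see $z_1$, and the sum then misclassifies $z_1$. Symmetric noise preserves this mistake with probability at least $1/2$. The expected error is thus at least $1/(40n)$ for every $\Lambda$ and $w$.

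**Problem Statement 1.** Is this floor caused by the SVM or by averaging? If another local learner removes it, how fast can the error decay?

The answer depends on a game from online learning [9], [10].

**Definition 2 (Correction number).** An adversary opens with a point $z_0$. In round $j\ge1$, a learner announces a unit vector $v_{j-1}$. The adversary answers with a point $z_j$ such that $\langle v_{j-1},z_j\rangle\le0$ and $\{z_0,\dots,z_j\}$ is $\gamma$-separable. The *correction number* $m=m(p,\gamma)$ is the largest number of rounds that the adversary can force.

Thus $m+1$ is the optimal mistake bound of deterministic online learning with linear hypotheses. Lemma 8 gives

$$m=k-1\ \text{ if }p\ge k,\qquad m=\Big\lfloor\log_2\frac{\pi}{2\arcsin\gamma}\Big\rfloor\ \text{ if }p=2 .$$

Throughout, $p\ge2$, $\gamma<1/\sqrt2$, and $\gamma$ is *generic*: $\gamma^{-2}$ is not an integer, and $m(p,\cdot)$ is constant near $\gamma$. As $m$ is monotone and integer-valued, this excludes finitely many margins above any positive number. Implicit constants may depend on $p$ and $\gamma$, and $\tilde\Theta$ also hides powers of $\log(nw)$.

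**Our Contribution 1.** The floor can be removed, and we find the resulting rate.

*(C1.1) What is the rate without noise?*

**Theorem 3.** *If $p\ge k$, then for all $n\ge k$ and $w\ge2$,*
$$\mathcal E_0(n,w)=\Theta\Big(\frac1{n\,w^{1/(k-1)}}\Big).$$

The upper bound needs only one perceptron pass per user. The centralized rate is attainable for $k=2$, that is, for $\gamma>1/\sqrt3$, and for no larger $k$. At $\gamma=0.3$, for instance, the best rate is $n^{-1}w^{-1/10}$.

*(C1.2) What is the rate with output perturbation?*

**Theorem 4.** *There is a constant $C$ such that, for all $n\ge m+1$, $\sigma\ge1$ and $w\ge\max(2,C\sigma\sqrt{\ln(nw)})$,*
$$\mathcal E_\sigma(n,w)=\tilde\Theta\Big(\frac1n\Big(\frac\sigma w\Big)^{1/m}\Big).$$

This holds in every dimension.

*(C1.3) Can the noise change the exponent?* For $p\ge k$ it does not, but in the plane it does.

**Theorem 5.** *Let $p=2$. For every integer $Q\ge2$ there are $n_0$ and $C$, depending on $\gamma$ and $Q$, such that $\mathcal E_0(n,w)\le C\,n^{-1}w^{-1+1/Q}$ for all $n\ge n_0$ and all $w$.*

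At $\gamma=0.03$, the noise-free rate in $w$ is therefore arbitrarily close to $1/w$, while the private rate is $w^{-1/5}$. This happens even though the sum carries only the noise that a trusted curator would add to it.

### B. How Much Data Does Each User Need?

**Problem Statement 2.** Can enough users make up for very small local datasets?

**Our Contribution 2.** They can above an exact threshold, which privacy does not move.

**Theorem 6.** *For fixed $n$ and $\sigma\ge0$, we have $\lim_{w\to\infty}\mathcal E_\sigma(n,w)=0$ if and only if $n\ge\min(p,k)$. For smaller $n$, the error is at least a positive constant that does not depend on $w$ or $\sigma$.*

## III. Preliminaries

### A. BlindAvg with Arbitrary Local Learners

**Definition 7.** A *BlindAvg protocol* consists of measurable learners $T_1,\dots,T_w$ with values in $\mathbb R^p$. They may differ between users and may share data-independent randomness $\xi$. The output is
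$$F=\sum_{i=1}^wT_i(D^{(i)},\xi)+\mathcal N(0,\sigma^2s^2I_p).$$
If $\sigma>0$, then $s>0$ must bound the sensitivity: for every $\xi$, replacing one data point moves $T_i$ by at most $s$. If $\sigma=0$, the learners are unrestricted. We set
$$\mathcal E_\sigma(n,w)=\inf_{\text{protocols}}\ \sup_{P\ \gamma\text{-separable}}\ \Pr[\langle F,z\rangle\le0],$$
where $D^{(i)}\sim P^n$ and $z\sim P$ are independent.

We omit the factor $1/w$ because it does not affect predictions.

### B. Differential Privacy

Each user contributes noise of variance $\sigma^2s^2/w$. If a fraction $t$ of the users is honest, the sum is $(\varepsilon,\delta)$-differentially private for $\varepsilon<1$ and $\sigma>\sqrt{2\ln(1.25/\delta)/t}\,/\varepsilon$ [16, Thm. A.1]. Secure summation realizes this sum as in [1].

Our private learners output vectors of norm at most some $A$ on every dataset. With $s=2A$, they therefore protect a user's entire dataset. Our lower bounds hold already for the protection of single points.

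### C. The Correction Game

We need both players to succeed with some slack.

**Lemma 8.** *There is $\theta\in(0,1)$ with the following properties.*

(a) *The learner has a measurable strategy that allows at most $m$ rounds, even if answers only need $\langle v_{j-1},z_j\rangle\le\theta$.*

(b) *The adversary can force $m$ rounds with $\langle v_{j-1},z_j\rangle\le-\theta/2$, using only points from a fixed finite set.*

*Moreover, $m\le k-1$, and the formulas after Definition 2 hold. For $p\ge k$, the strategy in (a) can be the perceptron $v_j\propto z_0+\dots+z_j$.*

All proofs are in the appendix.

## IV. Related Work

Table I places our rate between the local and the centralized one.

**Table I.** Worst-case error without noise, for $p,n\ge k$ and $\gamma\le1/2$.

| Method | Error |
|---|---|
| One user's hard-margin SVM [15] | $O(1/n)$ |
| BlindAvg of SVMs [1], any $\Lambda$ | $\Omega(1/n)$ (Example 1) |
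| **BlindAvg of upscaled perceptrons (ours)** | $O(n^{-1}w^{-1/(k-1)})$ |
| **BlindAvg of any learners (ours)** | $\Omega(n^{-1}w^{-1/(k-1)})$ |
| Central hard-margin SVM [15] | $O(1/(nw))$ |

**Averaging Fixed Learners.** The closest work is [1], which builds on the protocol of Jayaraman et al. [2]. It compares the average with the central SVM at the same large $\Lambda$, where both may classify badly. For smooth losses, Zhang et al. [3] obtain centralized rates for a limited number of machines. Shamir et al. [4] show that the bias of local minimizers can survive averaging. Sefidgaran et al. [5] bound the generalization gap of averaged SVMs, which leaves their training error uncontrolled. McDonald et al. [6] show that one-shot mixing of perceptrons can fail on separable data, and their *iterative* scheme includes weights proportional to mistake counts.

We know of no earlier rate for the classification error that is optimal over all local learners.

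**Other One-Shot Protocols.** The Radon machine [7] aggregates local models nonlinearly and needs access to them individually. Dagan and Feldman [8] show that non-interactive locally private learning with margin $\gamma$ needs $\exp(\gamma^{-\Omega(1)})$ users in high dimension. Their server is arbitrary, but each user holds one point and randomizes it locally. Our users hold many points, and Theorems 3 and 6 do not need noise.

**Techniques.** Private and online learnability are qualitatively equivalent [12]. That proof exploits runs in which an online learner makes many mistakes, and so does ours. We also use Novikoff's perceptron bound [11], the symmetrization of Minsky and Papert [13], and an exchange argument in the style of sampling lemmas for LP-type problems [14].

## V. Our Contribution 1: The Exact Rate of BlindAvg

### A. Upscaling by Mistakes

In Example 1, the few users who saw the rare point are outvoted. We let them submit longer vectors. It then suffices that the local models are accurate on average when each is counted by its length.

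**Lemma 9.** *Let $w\ge2$ and $\theta\in(0,1]$. Suppose that every user runs the deterministic learner $T(D)=W(D)v(D)$, with $\|v\|=1$ and $1\le W\le A\le w$. Let $e=\Pr_{z\sim P}[\langle v,z\rangle\le\theta]$, and assume $\mathbb E[We]\le\eta\,\mathbb E[W]$. With $s=2A$, the expected error is at most*
$$\frac{48\eta}\theta+\exp\Big(-\frac{\theta^2w^2}{32\sigma^2A^2}\Big).$$
*The second term is zero if $\sigma=0$.*

> **Algorithm 1** (upscaled online learner with base $B\ge1$)
>
> 1. Let $z_0$ be the first point. Form $m$ disjoint blocks of $b=\lfloor(n-1)/m\rfloor$ further points.
> 2. Obtain $v_0$ from the strategy of Lemma 8(a).
> 3. For $j=1,\dots,m$, find the first $z_j$ in block $j$ with $\langle v_{j-1},z_j\rangle\le\theta$, and pass it to the strategy to obtain $v_j$. Stop if there is none.
> 4. If $J$ updates were made, output $B^Jv_J$.
>
> Wherever the strategy is undefined, use a fixed unit vector.

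A model that is often wrong is often corrected, and its corrected versions weigh $B$ times more. After $m$ corrections, a model cannot be wrong.

**Theorem 10.** *For $n\ge m+1$, $w\ge2$ and $B^m\le w$, BlindAvg with Algorithm 1 has expected error at most*
$$\frac{96m^2}{\theta nB}+\exp\Big(-\frac{\theta^2w^2}{32\sigma^2B^{2m}}\Big).$$

Taking $B^m=w$ gives the upper bound of Theorem 3. Taking $B^m=\theta w/(\sigma\sqrt{32\ln(nw)})$ makes the second term $1/(nw)$ and gives the upper bound of Theorem 4.

### B. A Lower Bound That Needs No Noise

Let $d=\min(p,k)$ and $\rho=(1-d\gamma^2)/(4d)>0$. Fix a finite $(\rho/2)$-net $Z$ of the unit sphere of $\mathbb R^d\subseteq\mathbb R^p$. Call $S\subseteq Z$ *obtuse* if $|S|\le d$ and distinct points of $S$ have inner products in $[-2\rho,0]$.

**Lemma 11.** *Obtuse sets are $\gamma$-separable. If $S$ is obtuse, $1\le|S|\le d-1$, and $0\ne f\in\mathbb R^d$, then there is $z\in Z$ such that $S\cup\{z\}$ is obtuse and $\langle f,z\rangle<0$.*

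So $d-1$ points never determine a safe classifier. Summing many such partial views does not help either.

**Lemma 12.** *Let $H\subseteq Z$ with $|H|\le1$, and let $r=d-1-|H|$. Call a tuple over $Z$ admissible if its entries together with $H$ form an obtuse set. There is $N$ with the following property. If $F:Z^N\to\mathbb R^d$ is a sum of functions of at most $r$ coordinates each, then $\langle F(a),a_j\rangle\le0$ for some admissible $a$ and some $j$.*

We couple the data under all distributions supported on such tuples. Lemma 12 then applies to each outcome of the randomness, so the learners need not even have finite expectations.

**Theorem 13.** *There is $c>0$ such that, for all $n$, $w$ and $\sigma\ge0$,*

(a) $\mathcal E_\sigma(n,w)\ge c\,n^{-1}w^{-1/(d-1)}$,

(b) $\mathcal E_\sigma(n,w)\ge c$ *if* $n<d$.

For $p\ge k$ we have $d=k$, so part (a) completes Theorem 3.

### C. A Lower Bound from Sensitivity

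Under output perturbation, we let the adversary play against the protocol's *expected output*. Whenever a rare counterexample suffices to correct that vector, a more frequent one makes it much longer. Its length must start above the noise level, and the sensitivity limits where it can end. Only a factor of about $w/\sigma$ is available for all $m$ rounds together.

**Theorem 14.** *Let $1\le\sigma\le w$ and $L=20+\lceil\ln w\rceil$. Every protocol with deterministic learners has worst-case expected error at least*
$$\frac{\theta}{240\,mL^4\,n}\Big(\frac\sigma w\Big)^{1/m}.$$
*For randomized learners, the bound holds after division by $O(L^{2m-2})$.*

This completes Theorem 4. Without noise, lengths are unlimited, and the sum can select a single highest-ranked message. The proof of Theorem 5 exploits this.

## VI. Our Contribution 2: The Minimal Local Data Size

Theorem 13(b) is the negative half of Theorem 6. For $n\ge k$, the positive half follows from Theorem 10 with $B^m=\sqrt w$.

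It remains to treat $n\ge p$, where a user may have too few points for $m$ corrections. Here we upscale the SVM itself. Let $f(S)$ be the shortest vector with $\langle f,z\rangle\ge1$ for all $z\in S$. On its first $p$ points $S$, the user outputs
$$T(S)=A^{\gamma^2\|f(S)\|^2}\,\frac{f(S)}{\|f(S)\|},\qquad A=\sqrt w .$$
If $S$ is not $\gamma$-separable, it outputs a fixed unit vector. Users with small local margins thus count most.

**Lemma 15.** *For $n\ge p$ and $w\ge2$, this protocol has expected error at most*
$$\frac{96p}{\gamma}\,w^{-\gamma^2/8}+\exp\Big(-\frac{\gamma^2w}{128\sigma^2}\Big).$$

The bound tends to zero, which proves Theorem 6.

## VII. Limitations & Discussion

**Scope.** Our results are worst-case statements about i.i.d. separable data. For small margins, the optimal gain $w^{1/m}$ is slight at any realistic $w$. Large gains observed in practice must therefore rely on properties of the data beyond the margin. The lower bounds concern protocols whose sum is the classifier. They do not cover servers that decode the sum nonlinearly.

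**Remaining Gaps.** The constant in Theorem 13 comes from compactness and is not explicit. We have not determined the logarithmic factors in Theorem 4, the noise-free exponent for $2<p<k$, or the rate for $\min(p,k)\le n\le m$.

## Appendix: Proofs

### A. Proof of Lemma 8 (The Correction Game)

*Perceptron.* Let $f_j=z_0+\dots+z_j$ and $v_j=f_j/\|f_j\|$. Suppose that $k$ rounds are played with $\langle v_{j-1},z_j\rangle\le\theta$, where $\theta\ge0$. Since $\|f_{j-1}\|\le j$, we have $\|f_j\|^2\le\|f_{j-1}\|^2+2\theta j+1$. Hence
$$(k+1)^2\gamma^2\le\|f_k\|^2\le(k+1)(1+\theta k).$$
This is impossible if $\theta<((k+1)\gamma^2-1)/k$, a positive number. So $m\le k-1$.

If $p\ge k$, the adversary plays $k$ orthonormal vectors and chooses each sign to cause a mistake. Their margin is $1/\sqrt k\ge\gamma$, so $m=k-1$.

*The plane.* The adversary loses nothing by playing unit vectors. The directions that classify all played points correctly form an open arc, initially of length $\pi$. The points are $\gamma$-separable exactly when its length is at least $2\arcsin\gamma$.

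If the learner plays the midpoint, at most half of the arc survives. The adversary can always keep half: it answers orthogonally to $v$ if $v$ is in the arc, and repeats a misclassified point otherwise. This gives the formula for $p=2$.

*Slack.* Choose $\theta>0$ below the perceptron threshold such that $m(p,\cdot)$ is constant on $[\gamma-2\theta,\gamma+2\theta]\subset(0,1)$. The games have bounded length, so both players have optimal strategies.

For (a), simulate an optimal learner for margin $\gamma-2\theta$. Round every point $z$ to $\hat z$ in a finite $(\theta/2)$-net of the unit ball. Open with $\hat z_0$. For an answer with $\langle v,z\rangle\le\theta$, feed in
$$z'=\hat z-\max(0,\langle v,\hat z\rangle)\,v .$$
Then $\|z'\|\le1$, $\langle v,z'\rangle\le0$ and $\|z'-z\|\le2\theta$. The simulated play is legal and lasts at most $m$ rounds. The strategy depends only on rounded points, so it is measurable.

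For (b), simulate an optimal adversary for margin $\gamma+2\theta$ and keep its opening. Round $v$ to $\hat v$ in a finite $(\theta/2)$-net of the sphere, obtain the answer $z$ to $\hat v$, and play $z'=(1-\theta)z-\theta\hat v$. Then $\|z'\|\le1$, $\langle v,z'\rangle\le-\theta/2$ and $\|z'-z\|\le2\theta$. Only finitely many plays arise. ∎

### B. Upper Bounds

#### 1) Proof of Lemma 9 (Weighted Averaging)

Let $S=\sum_iW_i\ge w$. For the test point $z$, let $S_-=\sum_iW_i\mathbf 1[\langle v_i,z\rangle\le\theta]$. The noise-free score is at least $\theta S-2S_-$, which exceeds $\theta w/2$ if $S_-<\theta S/4$. The noise in the score is Gaussian with variance at most $4\sigma^2A^2$. By Markov's inequality and the Gaussian tail bound, the error is at most
$$\frac4\theta\,\mathbb E\Big[\frac{S_-}S\Big]+\exp\Big(-\frac{\theta^2w^2}{32\sigma^2A^2}\Big).$$

Let $\mu=\mathbb EW$ and $S'=\sum_{i\ge2}W_i$. By symmetry and independence,
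$$\mathbb E[S_-/S]\le\mathbb E[We]\cdot\mathbb E\Big[\frac w{1+S'}\Big].$$
Since $\operatorname{Var}S'\le(w-1)A\mu$, Chebyshev's inequality gives
$$\Pr\big[S'\le(w-1)\mu/2\big]\le\frac{4A}{(w-1)\mu}\le\frac8\mu .$$
The ratio $w/(1+S')$ is always at most $1$, and it is at most $4/\mu$ outside this event. Hence $\mathbb E[S_-/S]\le\eta\mu\cdot12/\mu=12\eta$. ∎

#### 2) Proof of Theorem 10 (Upscaled Online Learner)

On the event $J\ge j$, let $e_j=\Pr_z[\langle v_j,z\rangle\le\theta]$. Lemma 8(a) gives $e_m=0$ almost surely. For $j<m$, block $j+1$ is independent of the earlier points, so the algorithm stops at $v_j$ with conditional probability $(1-e_j)^b$.

For $x\in[0,1]$ we have $bx(1-x)^b\le1-(1-x)^b$. Therefore
$$\mathbb E[B^Je_J]=\sum_{j<m}B^j\,\mathbb E\big[\mathbf 1[J\ge j]\,e_j(1-e_j)^b\big]\le\frac1b\sum_{j<m}B^j\Pr[J\ge j+1].$$
The last sum equals $\mathbb E\sum_{j<J}B^j\le(m/B)\,\mathbb E[B^J]$. As $b\ge n/(2m)$, Lemma 9 applies with $A=B^m$ and $\eta=2m^2/(nB)$. ∎

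#### 3) Proof of Lemma 15 (Upscaled SVM)

On separable data $\|f(S)\|\le1/\gamma$, so the weight $W(S)=\|T(S)\|$ lies in $[1,A]$.

Write $f=f(S)$ and suppose $\langle f/\|f\|,z\rangle\le\gamma/2$. Then $\langle f,z\rangle\le1/2$, so $f'=f(S\cup\{z\})$ satisfies $\|f'-f\|\ge1/2$. Since $f$ is the projection of the origin onto a convex set containing $f'$,
$$\|f'\|^2\ge\|f\|^2+\|f'-f\|^2\ge\|f\|^2+\tfrac14 .$$

By the KKT conditions and Carathéodory's theorem for cones, $f'$ is a nonnegative combination of at most $p$ points whose constraints are tight. One of the $p+1$ points can therefore be deleted without changing $f'$. This point is not $z$, because $f'\ne f$.

Let $S^{(j)}$ be $S$ with its $j$-th point replaced by $z$. We have shown
$$W(S)\,\mathbf 1\big[\langle f/\|f\|,z\rangle\le\gamma/2\big]\le A^{-\gamma^2/4}\sum_{j=1}^pW(S^{(j)}).$$
Each $S^{(j)}$ is distributed as $S$. Apply Lemma 9 with $\theta=\gamma/2$ and $\eta=pA^{-\gamma^2/4}$. ∎

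#### 4) Proof of Theorem 5 (The Plane Without Noise)

*Protocol.* Round the direction of each point to a grid of $G=\lceil4\pi/\gamma\rceil$ equally spaced directions. This changes angles by at most $\gamma/4$. Let $n_0=Q^G+1$, and form $n_0$ blocks of $b=\lfloor n/n_0\rfloor$ points.

For each grid direction $a$, called the anchor, measure angles from $a$ in $(-\pi,\pi]$ and list the grid as $g_1<\dots<g_G$. Rule $(a,j)$ *fires* for a user if both of the following hold:

- Each of the first $Q^{G-j}$ blocks contains a point rounded to $a$ (the anchor condition).
- The last block contains a point rounded to $g_j$.

Rank the rules lexicographically, first by $a$ and then by $j$. Let $v_{a,j}$ be the unit vector at angle $g_j-\pi/2+\gamma$. The user sends the sum of $M^{\operatorname{rank}(a,j)}v_{a,j}$ over its firing rules, where $M=4wG^2/\gamma$.

*The top rule decides.* Let $(a,j)$ be the highest rule that fires for any user. The support lies in an arc of length at most $\pi-2\gamma$. Enlarged by $\gamma/4$ at both ends, this arc contains $a$ and $g_j$ but not $-a$, so angles do not wrap around on it.

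A support point rounded to $g_{j'}$ with $j'\le j$ has its angle in $[g_j-\pi+7\gamma/4,\ g_j+\gamma/4]$. Its direction thus has inner product at least $\sin(3\gamma/4)\ge\gamma/2$ with $v_{a,j}$. All lower rules together contribute norm at most $(\gamma/4)M^{\operatorname{rank}(a,j)}$. Hence only points rounded to $g_{j'}$ with $j'>j$ can be misclassified.

*Error of the top rule.* Fix $a$ and $j<j'$, and let $x$ be the mass rounded to $g_{j'}$. Let $U\le U'$ count the users who satisfy the anchor conditions of $(a,j)$ and $(a,j')$. If $(a,j)$ is the top rule, then $U\ge1$ and the last blocks of all $U'$ users miss $g_{j'}$. This triple therefore contributes at most
$$\mathbb E\big[\mathbf 1[U\ge1]\,x(1-x)^{bU'}\big]\le\frac1b\,\mathbb E\Big[\frac{\mathbf 1[U\ge1]}{U'}\Big],$$
with $0/0=0$.

Write $U'\sim\operatorname{Bin}(w,y)$. Then $\mathbb E[U\mid U']\le y^{Q-1}U'$, so the last expectation is at most $y^{Q-1}$. It is also at most $\mathbb E[2/(U'+1)]\le2/(wy)$. Comparing $y$ with $w^{-1/Q}$ bounds it by $2w^{-1+1/Q}$. There are at most $G^3$ triples, and $b\ge n/(2n_0)$.

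*No rule fires.* Some grid direction has mass at least $1/G$, and a user who sees it in every block fires a rule. So no rule fires with probability at most
$$n_0e^{-b/G}\,(1-G^{-n_0})^{w-1}=O(1/(nw)).\qquad∎$$

### C. Lower Bounds

#### 1) Proof of Lemma 11 (Obtuse Sets)

Let $X$ have the points of $S$ as columns. Then $X^\top X=I-E$, where $E$ has nonnegative entries and $\|E\|\le2\rho d=(1-d\gamma^2)/2$. So $K=(I-E)^{-1}=\sum_{j\ge0}E^j$ dominates $I$ entrywise, and $\|K\|\le\min(2,1/(d\gamma^2))$.

The vector $h=XK\mathbf 1$ has inner product $1$ with every point of $S$. Also $\|h\|^2=\mathbf 1^\top K\mathbf 1\le\min(2d,\gamma^{-2})$. Hence $S$ is $\gamma$-separable.

For the second claim, let $\|f\|=1$ and $\beta=X^\top f$. If $\beta$ has a negative entry, a point of $S$ serves as $z$. Otherwise, split $f=f_\parallel+f_\perp$ along the span of $S$. Then $\|f_\parallel\|^2=\beta^\top K\beta\le2\|\beta\|^2$, and so
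$$\langle f,h\rangle=\mathbf 1^\top K\beta\ge\|\beta\|_1\ge\|f_\parallel\|/\sqrt2 .$$
As $|S|<d$, there is a unit vector $\nu\perp S$ with $\langle f,\nu\rangle=-\|f_\perp\|$. Set
$$z^*=-\rho h+\sqrt{1-\rho^2\|h\|^2}\;\nu .$$
The square root is at least $\rho$, since $\rho\le1/(4d)$. The unit vector $z^*$ has inner product $-\rho$ with every point of $S$, and
$$\langle f,z^*\rangle\le-\tfrac{\rho}{\sqrt2}\big(\|f_\parallel\|+\|f_\perp\|\big)\le-\tfrac\rho{\sqrt2}.$$
Any $z\in Z$ within $\rho/2$ of $z^*$ has the required properties. ∎

#### 2) Proof of Lemma 12 (Sums of Partial Views)

Suppose that for every $N>r$ some such $F_N$ has $\langle F_N(a),a_j\rangle>0$ for all admissible $a$ and all $j$. Averaging over permutations of the coordinates preserves this property. We may thus assume that $F_N(a)$ is the average of $g_N(a_{j_1},\dots,a_{j_r})$ over distinct indices, for a symmetric $g_N:Z^r\to\mathbb R^d$.

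Set $g_N=0$ on inadmissible $r$-tuples, which does not affect admissible $a$. Then $g_N\not\equiv0$, and we rescale so that $\max\|g_N\|=1$. As $Z$ is finite, a subsequence converges to some $g\not\equiv0$. Pick an admissible tuple with $g(z_1,\dots,z_r)\ne0$.

Assume $r\ge1$. In the homogeneous polynomial
$$\varphi(t)=\sum_{i_1,\dots,i_r=1}^rt_{i_1}\cdots t_{i_r}\,g(z_{i_1},\dots,z_{i_r}),$$
the coefficient of $t_1\cdots t_r$ is $r!\,g(z_1,\dots,z_r)\ne0$. Hence $\varphi(t)\ne0$ for some probability vector $t$. Lemma 11, applied to $S=H\cup\{z_1,\dots,z_r\}$, gives $z$ with $S\cup\{z\}$ obtuse and $\langle\varphi(t),z\rangle<0$.

Let $a^N$ have one entry $z$, and let its other entries be $z_1,\dots,z_r$ in proportions tending to $t$. These tuples are admissible, and $F_N(a^N)\to\varphi(t)$ along the subsequence. So eventually $\langle F_N(a^N),z\rangle<0$, a contradiction.

If $r=0$, then $g$ is a nonzero constant and $|H|=1$. Apply Lemma 11 to $H$ and $g$, and take $a^N=(z,\dots,z)$. ∎

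#### 3) Proof of Theorem 13 (Lower Bound for Any Noise Level)

(a) Fix $z_0\in Z$, take $H=\{z_0\}$ and $r=d-2$, and let $N$ be as in Lemma 12. Put $\alpha=1/(2nw^{1/(d-1)})$. For admissible $a$, the distribution
$$P_a=(1-\alpha)\delta_{z_0}+\frac\alpha N\sum_{j=1}^N\delta_{a_j}$$
is $\gamma$-separable by Lemma 11.

We generate the data for all $a$ at once. Independently mark each of the $nw$ data slots with probability $\alpha$, and give each marked slot a uniform color in $\{1,\dots,N\}$. Unmarked slots hold $z_0$, and slots of color $j$ hold $a_j$.

Some user has more than $r$ marked slots with probability at most $w(n\alpha)^{d-1}\le1/2$. Fix marks and colors for which this does not happen, and fix $\xi$ and the noise. Each message now depends on at most $r$ entries of $a$. By Lemma 12, applied to the projection of $F$ onto $\mathbb R^d$, there is an admissible $a$ for which $F$ has error at least $\alpha/N$ under $P_a$.

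The expected errors under all admissible $P_a$ thus sum to at least $\alpha/(2N)$. One of them is at least $\alpha/(2N|Z|^N)$.

(b) Repeat the argument with $H=\emptyset$, $r=d-1$, $\alpha=1$, and the corresponding $N$. Every user has only $n\le r$ slots, so the bound is $1/(N|Z|^N)$. ∎

#### 4) Proof of Theorem 14 (Lower Bound from Sensitivity)

Rescale so that $s=1$, and first let the learners be deterministic. Write $\mu(P)=\mathbb EF$ for the expected output under $P$. Let $z_0$ be the opening of the adversary in Lemma 8(b), and put
$$\Gamma=(3w/\sigma)^{1/m},\qquad\tau=\frac\theta{16mL^2\Gamma}.$$

*Step 1: a wrong mean implies a wrong output.* Let $P$ be finitely supported with mass at most $1/n$ outside $z_0$. We claim that, for $z\ne0$,
$$\langle\mu(P),z\rangle\le0\quad\Longrightarrow\quad\Pr[\langle F,z\rangle\le0]\ge\frac1{5L^2}.\tag{1}$$

Normalize $\|z\|=1$. Then $X=\langle F-\mu(P),z\rangle$ is the sum of independent centered user terms $X_i$ and a Gaussian. Its variance is $V\ge\sigma^2\ge1$.

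Let $N_i$ count the points of user $i$ that differ from $z_0$. Comparing with the dataset $(z_0,\dots,z_0)$ gives $|X_i|\le N_i+\mathbb EN_i\le N_i+1$. Moreover $\Pr[N_i=j]\le1/j!$, and $(j+1)^4/j!\le(2e/j)^j\le e^{-j}$ for $j\ge20$. Hence
$$\mathbb EX_i^4\le L^2\,\mathbb EX_i^2+2e^{-L}\le L^2\,\mathbb EX_i^2+1/w .$$
By independence, $\mathbb EX^4\le3V^2+L^2V+1\le(L^2+4)V^2$.

Hölder's inequality gives $\mathbb E|X|\ge V^{3/2}/(\mathbb EX^4)^{1/2}$. As $X$ is centered, Cauchy–Schwarz gives $\frac12\mathbb E|X|\le\sqrt{V\Pr[X\le0]}$. So $\Pr[X\le0]\ge1/(4(L^2+4))$, which proves (1).

*Step 2: the starting length.* Let $P_0=\delta_{z_0}$. If $\|\mu(P_0)\|<\sigma$, the error under $P_0$ is at least $\Pr[\mathcal N(0,1)\le-1]>1/7$, and we are done. Assume $\|\mu(P_0)\|\ge\sigma$.

*Step 3: each round lengthens the mean.* Suppose that $P_{j-1}$ has been constructed with $\|\mu(P_{j-1})\|\ge\sigma$. Announce the direction of $\mu(P_{j-1})$ to the adversary, and let $z_j$ be its answer. For $t\in[0,1/m]$, define
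$$P_{j,t}=P_{j-1}+\frac tn(\delta_{z_j}-\delta_{z_0}),\qquad h(t)=\mu(P_{j,t}).$$
Throughout $m$ rounds, these are $\gamma$-separable distributions with mass at most $1/n$ outside $z_0$.

If $\langle h(\tau),z_j\rangle\le0$, then by (1) the error under $P_{j,\tau}$ is at least $\tau/(5L^2n)$. This is at least the claimed bound. So assume $\langle h(\tau),z_j\rangle>0$, and recall that $\langle h(0),z_j\rangle\le-\theta\|h(0)\|/2$.

The expectation of $T_i$ is multilinear in the laws of its $n$ points. Its $\ell$-th derivative in $t$ is therefore $n^{-\ell}$ times a sum of at most $n^\ell$ expected $\ell$-fold differences of $T_i$. Each difference has norm at most $2^{\ell-1}$. Thus
$$\|h^{(\ell)}(t)\|\le2^{\ell-1}w\qquad(\ell\ge1).\tag{2}$$
Let $q$ be the degree-$L$ Taylor polynomial of $\langle h(t),z_j\rangle$ at $0$. By (2), its error at $t$ is at most $w2^Lt^{L+1}/(L+1)!\le t/2$. Hence
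$$q(\tau)-q(0)\ge\frac{\theta\|h(0)\|-\tau}2 .$$

Markov's inequality for polynomials [17] states that $\max|q'|\le(2L^2/\lambda)\max|q|$ on an interval of length $\lambda$, if $q$ has degree at most $L$. We use it twice on $[0,1/m]$. First, $\max|q|\ge(q(\tau)-q(0))/(2mL^2\tau)$. Second, $|q|$ reaches half its maximum at some multiple $t_j$ of $1/(2mL^2)$. Consequently,
$$\|h(t_j)\|\ge|q(t_j)|-\frac12\ge\frac{\theta\|h(0)\|}{8mL^2\tau}-1=2\Gamma\|h(0)\|-1\ge\Gamma\|h(0)\|.$$
Set $P_j=P_{j,t_j}$ and continue.

*Step 4: not all rounds can be completed.* After $m$ completed rounds we would have $\|\mu(P_m)\|\ge(3w/\sigma)\|\mu(P_0)\|$. But (2) with $\ell=1$ and $\sum_jt_j\le1$ give
$$\|\mu(P_m)\|\le\|\mu(P_0)\|+w\le(2w/\sigma)\|\mu(P_0)\|.$$
So some round produces a distribution with the claimed error.

*Randomized learners.* The adversary uses finitely many points, and each $t_j$ takes at most $2L^2+1$ values. The hard distribution thus belongs to a family of $O(L^{2m-2})$ distributions that does not depend on the learners. For each fixed $\xi$, the errors over this family sum to at least the deterministic bound. Average over $\xi$ and take the largest term. ∎
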